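# Worst-case convergence time of the cross-entropy method for discrete optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the time that the cross-entropy (CE) method needs to converge on binary vectors of length $n$, with sample size $N$, constant smoothing parameter $\alpha$ and random tie-breaking. For fixed $n$ and an elite fraction bounded away from zero, the expected time is at most $\exp(N^{1/2+o(1)}/\alpha)$ on every objective function. Examples with an $N$-dependent elite fraction near one half show that no exponent below $1/2$ works for all $n$.

*Keywords:* Cross-entropy method; Discrete optimization; Convergence time

## 1. Introduction

The cross-entropy (CE) method [9] maximizes a function of $n$ bits by adapting a product distribution. Each iteration draws $N$ candidates, selects roughly the best $\rho N$, and moves the parameters a fraction $\alpha$ of the way towards the mean of those selected. Costa, Jones and Kroese [3, Theorem 3] proved that for constant $\alpha$ the distribution converges almost surely to a unit mass. They also proved that the probability of generating an optimal solution tends to 1 as $\alpha\to0$. They pointed to the conflict between reliability and speed, and asked how the parameters should be chosen together.

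That theorem gives no rate. Wu and Kolonko [10] showed, in a more general model, that the samples themselves freeze at one solution after a finite time $\tau$. Doerr and Zheng [4] found that a bit which does not affect the objective freezes after an expected number of iterations of order $N_{\rm b}/\alpha^2$, where $N_{\rm b}$ is the number of selected candidates. Most other quantitative work concerns the time to find an optimum of particular test functions; see [6]. For arbitrary objectives, the best bound we know of is $\mathbb E\tau\le\exp(O(nN/\alpha))$, which follows from the argument of [3] and is recorded in (6) below.

Our main result replaces $N$ in this exponent by $\sqrt N$, up to logarithms, provided ties are broken at random. For every objective function and every $\alpha\in(0,1]$ we prove
$$\mathbb E\tau\le\exp\big(c\sqrt N(\log N)^3/\alpha\big),$$
where $c$ depends only on $n$ and on a positive lower bound for $\rho$. When $\alpha\le N^{-3}$, one more logarithm allows us to make $c$ polynomial in $n$, $1/\rho$ and the number of objective values. We also show that the square root is the correct worst-case order. For infinitely many $n$ we give a four-valued objective on which, for large $N$ and a suitable $\rho=\rho(N)$, convergence takes time $\exp(n^{-O(1)}N^{1/2-1/(n-2)}/\alpha)$. As a consequence, increasing $N$ and decreasing $\alpha$ buy the same reliability guarantee at very different worst-case costs.

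With constant smoothing, the CE method coincides with population-based incremental learning, and for $\alpha=1$ with the univariate marginal distribution algorithm, both without margins [4]. Our results therefore apply to these algorithms too. The proofs draw on several existing ideas:

- The infinite-sample update improves a quantile of the objective, as shown by Ollivier et al. [8] and Akimoto and Ollivier [1].
- Exit times can be bounded by making a process follow a cheap path, as in Freidlin–Wentzell theory [5].
- Our two constructions of such a path use Yomdin's approach to near-critical values [11], and the principle that an incompressible flow cannot confine a weak swimmer, from Burago, Ivanov and Novikov [2].

Section 2 describes the algorithm and its infinite-sample version. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2. The CE algorithm and its convergence time

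Let $S:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ take the $L$ values $s_1>\dots>s_L$. For $p\in[0,1]^n$, put $f(x;p)=\prod_ip_i^{x_i}(1-p_i)^{1-x_i}$. The inputs are $p_0\in(0,1)^n$, $N\ge2$, $\rho\in(0,1)$ and $\alpha\in(0,1]$. As in [3], $N_{\rm b}=\lfloor\rho N\rfloor+1$.

**Algorithm 1** (*CE algorithm*). For $t=1,2,\dots$:

1. Draw $N$ independent candidates from $f(\cdot;p_{t-1})$.
2. Rank them by $S$, breaking ties uniformly at random, and let $w_t$ be the mean of the best $N_{\rm b}$.
3. Set $p_t=(1-\alpha)p_{t-1}+\alpha w_t$.

The *convergence time* $\tau$ is the least $t\ge0$ such that all candidates drawn after iteration $t$ equal a single vector $x$. Then $\|p_{\tau+j}-x\|_\infty\le(1-\alpha)^j$, so $\tau<\infty$ implies convergence to a unit mass.

If $x^*$ is optimal, then $f(x^*;p_t)\ge f(x^*;p_0)(1-\alpha)^{nt}$. As in [3], this gives
$$\mathbb P(\text{no optimal solution is ever generated})\le\exp\Big(-\frac{Nf(x^*;p_0)}{n\alpha}\Big).\tag{1}$$

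We write $\theta=N_{\rm b}/N\in(\rho,1]$ and $\varepsilon=N^{-1/2}$. The letter $C$ denotes absolute constants, and $C_n$ denotes constants depending only on $n$. Both may change from line to line.

To implement the tie-breaking, give a candidate $X$ with $S(X)=s_k$ a label $Y$ drawn uniformly from $(k-1,k)$, and select the $N_{\rm b}$ smallest labels. For $q\in(0,1)^n$ define
$$B_k(q)=\mathbb P_q(S(X)=s_k),\qquad A_k=B_1+\dots+B_k,\qquad H(y,q)=\mathbb P_q(Y\le y),$$
with $A_0=0$. These functions are affine in each $q_i$. The equation $H(\gamma(q),q)=\theta$ defines a continuous function $\gamma$ with values in $(0,L]$. The infinite-sample update $F$ is given by
$$M(q)=\mathbb E_q[X\mid Y\le\gamma(q)],\qquad b(q)=M(q)-q,\qquad F(q)=q+\alpha b(q).$$
We have
$$M_i(q)\le\frac{q_i}\theta,\qquad 1-M_i(q)\le\frac{1-q_i}\theta,\qquad\|M(q)-M(q')\|_\infty\le\frac2\theta\|q-q'\|_1.\tag{2}$$
For the last inequality, write $\theta M_i(q)=\mathbb P_q(X_i=1,\,Y\le\gamma(q))$. Replacing $\mathbb P_q$ by $\mathbb P_{q'}$ changes this by at most $\|q-q'\|_1$. Moving the threshold to $\gamma(q')$ then changes it by at most $|H(\gamma(q),q')-\theta|\le\|q-q'\|_1$.

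The *level* of $q$ is $k=\lceil\gamma(q)\rceil$, so that $A_{k-1}(q)<\theta\le A_k(q)$. For fixed $k$, define on all of $(0,1)^n$
$$r=\frac{\theta-A_{k-1}}{B_k},\qquad W_i=B_k\,\partial_iA_{k-1}+(\theta-A_{k-1})\,\partial_iB_k.$$
Differentiation gives
$$\partial_ir=-W_i/B_k^2,\qquad\partial_iW_i=0.\tag{3}$$
Since $\mathbb E_q[(X_i-q_i)\mathbf 1_{\{Y\le y\}}]=q_i(1-q_i)\partial_iH(y,q)$, at points of level $k$ we have
$$\gamma=k-1+r,\qquad b_i=\frac{q_i(1-q_i)W_i}{\theta B_k}.\tag{4}$$

Finally, let
$$d(p,q)^2=\sum_i\Big[(\sqrt{p_i}-\sqrt{q_i})^2+(\sqrt{1-p_i}-\sqrt{1-q_i})^2\Big],\qquad\|z\|_q^2=\sum_i\frac{z_i^2}{q_i(1-q_i)}.$$
Then $d$ is a metric, $d^2$ is jointly convex, and
$$d(p,q)\le\|p-q\|_q.\tag{5}$$

## 3. Convergence results

Section 3.1 reduces the upper bound to finding a deterministic path that approaches the boundary of the cube while nearly obeying $F$. Section 3.2 constructs such paths. The main theorem follows in Section 3.3, and the lower bound in Section 3.4.

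### 3.1. Fixing one component

The first lemma collects arguments from [3,4].

**Lemma 1.** *(i) Given the first $t$ iterations, with probability at least $\exp(-2N\min(p_{t,i},1-p_{t,i})/\alpha)$ the $i$th component of every later candidate equals the endpoint of $[0,1]$ nearest to $p_{t,i}$ (taken to be $0$ if $p_{t,i}=1/2$). These events are conditionally independent for different $i$. Given the event for $i$, the other components follow Algorithm 1 for the corresponding restriction of $S$.*

*(ii) If $\mathbb P(\tau\le t_0)\ge\pi>0$ for every $p_0\in[0,1]^n$, then $\mathbb E\tau\le(2t_0+nN\alpha^{-2})/\pi$.*

**Proof.** (i) Generate every component of every candidate from its own uniform random variable, and suppose that $p_{t,i}\le1/2$. On the event in question, $p_{t+j,i}=(1-\alpha)^jp_{t,i}$. The event therefore depends only on the uniform variables of component $i$, which proves the last two assertions. Its probability is $\prod_{j\ge0}(1-(1-\alpha)^jp_{t,i})^N$, and $1-u\ge e^{-2u}$ on $[0,1/2]$.

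(ii) We may take $t_0$ to be an integer. Divide the run into attempts. An attempt waits for $t_0$ iterations, and fails as soon as the candidates drawn after this wait are not all equal. The next attempt then begins. The expected number of attempts is at most $1/\pi$.

After $j$ iterations that produce only $x$, each parameter is within $(1-\alpha)^j$ of $x_i$. So an attempt fails in its $(t_0+j+1)$th iteration with conditional probability at most $nN(1-\alpha)^j$. Each attempt thus contributes at most $t_0+nN\alpha^{-2}$ in expectation to the total length of the failed attempts. This total plus $t_0$ bounds $\tau$. □

Fixing all components at time $0$ gives
$$\mathbb E\tau\le nN\alpha^{-2}e^{nN/\alpha}\le e^{3nN/\alpha}.\tag{6}$$

Until the end of Section 3.2 we assume $N\ge3n/\rho$. Let $O=(1/N,1-1/N)^n$, and let $Q$ be its closure. For $q\in Q$,
$$q_i(1-q_i)\ge\frac1{2N},\qquad\|z\|_q\le N\|z\|_\infty,\qquad B_k(q)\ge N^{-n}.\tag{7}$$
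A *guide* from $p\in O$ is a sequence $p=q^0,q^1,\dots,q^D$ in $[0,1]^n$ with $q^t\in(0,1)^n$ for $t<D$ and $q^D\notin O$. Its *cost* is
$$\Gamma=D+\frac N{\alpha^2}\sum_{t=1}^De_t^2,\qquad\text{where }e_t=d(q^t,F(q^{t-1})).$$

**Lemma 2** (*Following a guide*). *Suppose there is a guide from $p_0\in O$ of cost $\Gamma$. Put $\Theta=C(n/\theta)(\Gamma+1/\alpha)(\log N)^2$, with $C$ sufficiently large. With probability at least $e^{-\Theta}$, there are $t\le\Theta$ and $i$ such that $2N\min(p_{t,i},1-p_{t,i})/\alpha\le\Theta$.*

**Proof.** Fix $q\in(0,1)^n$. For a single iteration with selected mean $w$, let $E$ be the event $d(w,M(q))^2\le2n/N_{\rm b}$.

First sample from $q$. The number of labels below $\gamma(q)$ is binomial with mode $N_{\rm b}$, so it equals $N_{\rm b}$ with probability at least $1/(N+1)$. Given this, $N_{\rm b}w_i$ is binomial with parameters $N_{\rm b}$ and $M_i(q)$. Applying (5) in each nondegenerate component, the conditional mean of $d(w,M(q))^2$ is at most $n/N_{\rm b}$. Markov's inequality gives $\mathbb P_q(E)\ge1/(2N+2)$.

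Now sample from $p\in O$, and put $s=1/\log N\le1$. For $0\le x\le N$,
$$x^{1+s}-1-(1+s)(x-1)\le11(\sqrt x-1)^2.$$
Indeed, the left side is at most $(x-1)^2$ when $x\le4$, and at most $ex$ when $4\le x\le N$. Apply this to the ratios $q_i/p_i$ and $(1-q_i)/(1-p_i)$. The likelihood ratio $\ell$ of the whole labelled sample then satisfies $\mathbb E_p\ell^{1+s}\le\exp(11Nd(p,q)^2)$. By Hölder's inequality,
$$\mathbb P_p(E)\ge(2N+2)^{-1-\log N}\exp\big(-11Nd(p,q)^2\log N\big).\tag{8}$$

Call iteration $t$ *good* if $d(w_t,M(q^{t-1}))^2\le2n/N_{\rm b}$. Define
$$\delta_0=0,\qquad\delta_t=\big((1-\alpha)\delta_{t-1}^2+2\alpha n/N_{\rm b}\big)^{1/2}+e_t.$$
If the first $t$ iterations are good, convexity of $d^2$ and the triangle inequality give $d(p_t,q^t)\le\delta_t$. From $(x+y)^2\le(1+\alpha/2)x^2+(1+2/\alpha)y^2$ we obtain
$$\delta_t^2\le(1-\alpha/2)\delta_{t-1}^2+3\alpha n/N_{\rm b}+3e_t^2/\alpha.$$
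Consequently
$$N\sum_{t\le D}\delta_t^2\le6(n/\theta)\Gamma,\qquad N\delta_D^2\le3\alpha(n/\theta)\Gamma.$$

Apply (8) successively for as long as the process stays in $O$. With probability at least $e^{-\Theta}$, either it leaves $O$ by time $D$, or all $D$ iterations are good. In the first case some $\min(p_{t,i},1-p_{t,i})$ is at most $1/N$. In the second, some $\min(p_{D,i},1-p_{D,i})$ is at most $(\varepsilon+\delta_D)^2\le2/N+2\delta_D^2$. Both cases give the assertion. □

### 3.2. Constructing a guide

We use the following fact from real algebraic geometry [11, Chapter 4].

*For each $m$ there is a constant $K$ with the following property. Let a subset of a unit cube of dimension at most $m$ be defined by a Boolean combination of at most $m$ real polynomial equations and inequalities, each of degree at most $m$. Then the set has at most $K$ connected components, and any two points of one component are joined within it by a piecewise smooth curve of length at most $K$.*

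The constant does not depend on the coefficients. We apply this in the coordinates $(\sqrt{q_i},\sqrt{1-q_i})_{i\le n}$, in which $d$ is the Euclidean distance and a curve has length $\frac12\int\|\dot q\|_q$.

**Lemma 3** (*Arbitrary smoothing parameter*). *From every $p\in O$ there is a guide of cost at most $C_n\theta^{-n-2}\sqrt N(\log N)/\alpha$.*

**Proof.** Put $v(q)=\|b(q)\|_q$. We first quantify the quantile improvement of [1]. Let $q$ and $F=F(q)$ lie in $O$, and write $M=M(q)$. Jensen's inequality and concavity of the logarithm give
$$
\begin{aligned}
\log\frac{H(\gamma(q),F)}\theta&\ge\sum_i\Big[M_i\log\frac{F_i}{q_i}+(1-M_i)\log\frac{1-F_i}{1-q_i}\Big]\\
&\ge\alpha\sum_i\Big[M_i\log\frac{M_i}{q_i}+(1-M_i)\log\frac{1-M_i}{1-q_i}\Big]\\
&\ge\alpha\,d(M,q)^2\ \ge\ \frac{\alpha\theta}4v(q)^2.
\end{aligned}
$$
The third inequality is the usual Hellinger bound on relative entropy, and the fourth uses (2). Hence $\gamma(F)<\gamma(q)$ whenever $v(q)>0$.

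If $q$ and $F$ both have level $k$, then $H(\gamma(q),F)-\theta=(\gamma(q)-\gamma(F))B_k(F)$. Also $B_k(F)\le\theta^{-n}B_k(q)$ by (2). In that case
$$\gamma(q)-\gamma(F)\ge\frac{\alpha\theta^{n+2}v(q)^2}{4B_k(q)}.\tag{9}$$

By (4), the quoted fact applies, with $K$ depending only on $n$, to the sets
$$\mathcal K=\{q\in Q:v(q)\le\varepsilon\},\qquad\mathcal Z_{k,G}=\{q\in Q\text{ of level }k:v(q)\le2GB_k(q)\}\quad(G>0).$$
The components of $\mathcal K$ are compact. Suppose one of them misses $\partial Q$. Among the minimizers of $\gamma$ on it, let $q^*$ have the largest first coordinate.

We claim that $v(q^*)=\varepsilon$. Otherwise a neighbourhood of $q^*$ lies in the component, so $H(\gamma(q^*),\cdot)$ has a local maximum at $q^*$. This function is affine in $q_1$, hence constant along the first coordinate line through $q^*$. Then $\gamma$ is constant there too, contradicting the choice of $q^*$.

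Construct the guide by repeating the following rule until the current point $q$ is outside $O$.

- If $q\notin\mathcal K$, step to $F(q)$.
- If the component of $\mathcal K$ containing $q$ meets $\partial Q$, walk within it to $\partial Q$.
- Otherwise, walk within the component to $q^*$, and then step to $F(q^*)$.

A walk follows a curve of length at most $K$ in at most $\lceil K/(\alpha\varepsilon)\rceil$ steps of length at most $\alpha\varepsilon$. By (5), these steps have $e_t\le2\alpha\varepsilon$. Call the remaining steps *descents*. They have $e_t=0$ and start at points where $v\ge\varepsilon$. Every step therefore contributes at most 5 to the cost, and it remains to count the steps.

Each descent ending in $O$ strictly decreases $\gamma$, and a completed walk to $q^*$ does not increase it. After the descent from $q^*$, the value of $\gamma$ is below its minimum on that component. So each component is used at most once, and there are at most $K$ walks.

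At most $L\le2^n$ descents change the level or leave $O$. By (7), every other descent starts at a point of some level $k$ with $G\le v/B_k\le2G$, where $G$ is one of at most $C_n\log N$ numbers of the form $2^j\varepsilon$. Fix $k$ and $G$. Along a curve in $\mathcal Z_{k,G}$, equations (3) and (4) give
$$|\dot\gamma|\le(\theta v/B_k)\|\dot q\|_q\le2G\|\dot q\|_q.$$
Thus $\gamma(\mathcal Z_{k,G})$ is covered by $K$ intervals of length $4KG$. By (9), the values of $\gamma$ at the starting points of the descents in this class are at least $\alpha\theta^{n+2}\varepsilon G/4$ apart. The class therefore has at most $K(1+16K/(\alpha\varepsilon\theta^{n+2}))$ members. Summing over $k$ and $G$ shows that the construction terminates with the stated cost. □

For small $\alpha$, a volume argument gives a polynomial dependence on $n$ and $L$.

**Lemma 4** (*Small smoothing parameter*). *If $\alpha\le N^{-3}$, then from every $p\in O$ there is a guide of cost at most $CnL\sqrt N(\log N)^2/\alpha$.*

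**Proof.** If $\theta=1$, then $F$ is the identity, and we move the first coordinate to the boundary in steps of $d$-length at most $\alpha\varepsilon$. So assume $\theta<1$. Define the *action* of a path $q(s)$ by
$$\mathcal A=\int\big(1+N\|u\|_q^2\big)\,ds,\qquad u=\dot q-b(q).$$

We claim that from any $z\in O$ of level $k$ there is a path in $Q$ that ends on $\partial Q$ or at a level below $k$, with $\|\dot q\|_\infty\le2$ and $\mathcal A\le Cn\sqrt N(\log N)^2$.

*A set of starting points.* Any point of $Q$ in the box $z+[-N^{-3},N^{-3}]^n$ can be reached along a segment in time $N^{-3}$. By (7), this has action at most 5. We may therefore assume that the box lies in $O$.

Choose a uniform point of the box one coordinate at a time, starting from $z$. Since $A_k$ is affine in each coordinate, each choice leaves $A_k$ no smaller with conditional probability at least $1/2$. Hence $A_k\ge\theta$ on a subset of volume at least $N^{-3n}$. The polynomial $A_k$ takes only the values 0 and 1 at the vertices of the unit cube, so $\{A_k=\theta\}$ is a null set. For some $\delta>0$, the set $\mathcal S$ of points of the box with $r\le1-\delta$ thus has volume at least $N^{-3n}/2$.

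*An invariant measure.* Let $\tilde b$ be the smooth field on $(0,1)^n$ given by formula (4). It equals $b$ where $0<r\le1$. Put
$$\omega(q)=B_k(q)\Big/\prod_iq_i(1-q_i).$$
By (3), $\omega\tilde b_i$ does not depend on $q_i$. Therefore $\operatorname{div}(\omega\tilde b)=0$. Also $\tilde b\cdot\nabla r\le0$.

*An expanding control.* Let $\beta=B_k/(B_k|_{q_1=0}+B_k|_{q_1=1})$, so that $q_1(1-q_1)\le\beta\le1$. Put
$$g=\frac\beta{q_1(1-q_1)}+\frac1\beta\le\frac2{q_1(1-q_1)}.$$
For $\eta>0$, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-\eta]$ and to 0 on $[\eta,\infty)$. With integrals taken in the first coordinate, define
$$I=\frac\varepsilon{4\log N}\Big(\int_{1/N}^{q_1}g-\chi(W_1)\int_{1/N}^{1-1/N}g\Big),\qquad u=\Big(\frac{q_1(1-q_1)I}\beta,0,\dots,0\Big).$$
On $Q$ we have $|u_1|\le|I|\le\varepsilon$. Moreover $u_1W_1\ge0$ whenever $|W_1|\ge\eta$, so (3) and (7) give
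$$(\tilde b+u)\cdot\nabla r\le\eta N^{2n}.\tag{10}$$
Let $h=1+N\|u\|_q^2$. On $Q$, $h\le1+q_1(1-q_1)/\beta^2\le1+2N$. Neither $W_1$ nor $B_k/\beta$ depends on $q_1$, and hence on $Q$
$$\frac{\operatorname{div}(\omega u)}\omega=\frac{q_1(1-q_1)}\beta\,\partial_1I=\frac\varepsilon{4\log N}\Big(1+\frac{q_1(1-q_1)}{\beta^2}\Big)\ge\frac{\varepsilon h}{4\log N}.\tag{11}$$

*Leaving the level.* Consider the flow of $(\tilde b+u)/h$. Suppose every trajectory from $\mathcal S$ stays in $O\cap\{r>0\}$ up to time $a$. By Liouville's formula and (11), the flow multiplies the $h\omega\,dq$-measure of $\mathcal S$ by at least $\exp(\varepsilon a/(4\log N))$. The measure of $\mathcal S$ is at least $N^{-4n}/2$, while that of $O$ is at most $(1+2N)(2N)^n$. This is impossible for $a=Cn\sqrt N(\log N)^2$ with $C$ large, whatever the value of $\eta$.

So some trajectory from $\mathcal S$ reaches $\partial Q\cup\{r\le0\}$ by time $a$, and we stop it when it first does. Take $\eta=\delta N^{-2n}/a$. By (10), $r\le1$ along this trajectory, so $\tilde b=b$ until it stops. Reparameterized as a solution of $\dot q=b+u$, it has action at most $a$. This proves the claim.

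*Discretization.* Join at most $L$ such paths to go from $p$ to $\partial Q$. Rest at the endpoint until the total duration is a multiple $\alpha D$ of $\alpha$, which adds at most 2 to the action. Put $q^t=q(\alpha t)$. With $u=\dot q-b(q)$ along the whole path,
$$q^t-F(q^{t-1})=\int_{\alpha(t-1)}^{\alpha t}\big[u(s)+b(q(s))-b(q^{t-1})\big]\,ds.$$
On this interval each coordinate moves by at most $2\alpha\le2N^{-3}$, so $\|\cdot\|_{q^t}\le2\|\cdot\|_{q(s)}$. By (2) and (7),
$$\|b(q(s))-b(q^{t-1})\|_{q^t}\le2\alpha N(2n/\theta+1)\le2/N.$$
Now (5) and the Cauchy–Schwarz inequality give
$$\frac{Ne_t^2}{\alpha^2}\le\frac{8N}\alpha\int_{\alpha(t-1)}^{\alpha t}\|u\|_q^2\,ds+\frac8N.$$
Summing over $t$ yields $\Gamma\le8\mathcal A/\alpha$. □

### 3.3. An upper bound for every objective function

**Theorem 1** (*Upper bound*). *Consider Algorithm 1, with random tie-breaking, for any $S$, $p_0$, $\rho\in(0,1)$ and $N\ge2$.*

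*(a) For every $\alpha\in(0,1]$,*
$$\mathbb E\tau\le\exp\Big(C_n\,\rho^{-n-3}\,\frac{\sqrt N(\log N)^3}\alpha\Big).$$

*(b) If $\alpha\le N^{-3}$ and $S$ takes $L$ values, then*
$$\mathbb E\tau\le\exp\Big(\frac{Cn^3L}\rho\,\frac{\sqrt N(\log N)^4}\alpha\Big).$$

**Proof.** If $N<3n/\rho$, both bounds follow from (6). Otherwise, Lemmas 2–4 apply to $S$ and to every restriction obtained by fixing some of the components. For all of these we may use the same value
$$\Theta=C_n\rho^{-n-3}\sqrt N(\log N)^3/\alpha\quad\text{in case (a)},\qquad\Theta=Cn^2L\rho^{-1}\sqrt N(\log N)^4/\alpha\quad\text{in case (b)}.$$
From an initial vector outside $O$, the conclusion of Lemma 2 holds at $t=0$.

Apply Lemma 1(i) at the first time that this conclusion holds. From any initial vector in $[0,1]^n$, with probability at least $e^{-2\Theta}$, one component is fixed for ever within $\Theta$ iterations. The others then follow Algorithm 1 in dimension $n-1$. By induction,
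$$\mathbb P(\tau\le n\Theta)\ge e^{-2n\Theta}.$$
Lemma 1(ii) now gives $\mathbb E\tau\le(2n\Theta+nN\alpha^{-2})e^{2n\Theta}\le e^{Cn\Theta}$. □

**Remark 1.** Breaking ties by sample index gives $(p_t)$ and $\tau$ the same law. Breaking them by a fixed order on $\{0,1\}^n$ amounts to using an injective objective, so it is covered with $L=2^n$. The wholly arbitrary rules allowed in [3] cannot be covered. Take $n=1$, $S$ constant, $p_0=1/2$ and $N_{\rm b}\le N/2$ even. A rule that selects equally many zeros and ones whenever possible leaves $p_t=1/2$ with probability at most $2e^{-N/8}$ per iteration.

### 3.4. A lower bound

Let $j\equiv3\pmod4$ be a positive integer and let $n=j^2-2$, so that $n=7,47,119,\dots$. Then $(n-j)/2$ is even and $(n+j)/2$ is odd. Define
$$S(x)=\begin{cases}4,&\sum_ix_i=(n-j)/2,\\3,&\sum_ix_i\text{ is any other even number},\\2,&\sum_ix_i=(n+j)/2,\\1,&\sum_ix_i\text{ is any other odd number}.\end{cases}\tag{12}$$
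Near the centre of the cube, parity exerts almost no force on the parameters. We choose $N_{\rm b}$ so that the selection threshold fluctuates between the values 3 and 2. These fluctuations create a restoring force of order $N^{-1/2}$ in every direction.

**Theorem 2** (*Lower bound*). *There is an absolute constant $c_0$ with the following property. Let $n$ and $S$ be as in (12), let $p_0=(1/2,\dots,1/2)$, and let $N\ge n^{c_0}$. Then there is $\rho=\rho(n,N)\in[1/3,2/3]$ such that, for every $\alpha\in(0,1]$,*
$$\mathbb E\tau\ge t^*:=\exp\Big(n^{-c_0}\,\frac{N^{1/2-1/(n-2)}}\alpha\Big).$$
*Moreover, with probability at least $1-1/t^*$, we have $p_t\in[0.4,0.6]^n$ for all $t\le t^*$.*

**Proof.** Write $x\lesssim y$ if $x\le n^Cy$ for an absolute constant $C$, and write $O^*(y)$ for a term whose Euclidean norm $|\cdot|$ is $\lesssim y$. The constant $c_0$ is chosen last. Let $\mathbf 1$ be the all-ones vector and put $y=p-\frac12\mathbf 1$.

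*The two middle values.* Let $\nu=\binom n{(n-j)/2}$ and $\kappa=\nu/(2^{n-1}-\nu)$. Stirling's formula gives $\kappa\ge\nu2^{-n}\gtrsim1$. Also $\kappa<1/2$: it equals $21/43$ when $n=7$, and $\nu\le2^n/\sqrt n$ suffices when $n\ge47$.

Let $X$ be uniform and $\sigma=2X-\mathbf 1$. Given $S=4$ or $S=2$, the vector $\sigma$ has mean $-(j/n)\mathbf 1$ or $(j/n)\mathbf 1$, respectively. Its second moment matrix $Z$ is the same in both cases. This matrix is permutation invariant, has trace $n$, and has eigenvalue $j^2/n=1+2/n$ on $\mathbf 1$. Its eigenvalue on $\mathbf 1^\perp$ is therefore $1-2/(n(n-1))$.

Given even parity, $\sigma$ has mean zero and second moment matrix $\mathrm{Id}$. Given $S=3$, it thus has mean $\kappa(j/n)\mathbf 1$ and second moment matrix $(1+\kappa)\mathrm{Id}-\kappa Z$. Since $s_2=3$ and $s_3=2$, the covariance matrices $\Sigma_k$ of $\sigma$ given $S=s_k$ are
$$\Sigma_2=(1+\kappa)\mathrm{Id}-\kappa Z-\frac{\kappa^2j^2}{n^2}\mathbf 1\mathbf 1^{\top},\qquad\Sigma_3=Z-\frac{j^2}{n^2}\mathbf 1\mathbf 1^{\top}.$$

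For $|y|\le1/(4n)$, the density $2^nf(x;p)=\prod_i(1+2y_i\sigma_i)$ lies in $[1/2,2]$, so $B_2,B_3\gtrsim1$. Expanding it shows that $m_k(p)=\mathbb E_p[X\mid S=s_k]$ satisfies
$$m_k(p)-p=\tfrac12\mathbb E_{p_0}[\sigma\mid S=s_k]+(\Sigma_k-\mathrm{Id})y+O^*(|y|^2).$$
Hence
$$\kappa(m_3-p)-(m_2-p)=-Jy+O^*(|y|^2),\qquad J=2\kappa(\mathrm{Id}-Z)+\frac{\kappa(1-\kappa)j^2}{n^2}\mathbf 1\mathbf 1^{\top}.\tag{13}$$
The eigenvalues of $J$ are
$$\frac{4\kappa}{n(n-1)}\quad\text{on }\mathbf 1^\perp,\qquad\frac\kappa n\big((1-\kappa)(n+2)-4\big)\ge\frac\kappa{2n}\quad\text{on }\mathbf 1.$$
Both are $\gtrsim1$ and at most 1.

*Choice of $N_{\rm b}$.* Let $U$ be the $N_{\rm b}$th smallest of $N-1$ independent uniform variables on $[0,1]$. It has mean $\theta$ and variance at most $\varepsilon^2/4$. Put $a_+=\mathbb E(U-\frac12)^+$ and $a_-=\mathbb E(\frac12-U)^+$.

The difference $a_+-\kappa a_-$ is the mean of an increasing 1-Lipschitz function of $U$. It therefore increases by at most $1/N$ when $N_{\rm b}$ increases by one. For $c_0$ large, it is negative at $N_{\rm b}=1$ and positive at $N_{\rm b}=N-1$. Choose $N_{\rm b}$ so that
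$$|a_+-\kappa a_-|\le1/N,\tag{14}$$
and set $\rho=(N_{\rm b}-\frac12)/N$.

One of $a_\pm$ is at most $\mathbb E|U-\theta|\le\varepsilon/2$, so both are $\lesssim\varepsilon$ by (14). Thus $|\theta-\frac12|=|a_+-a_-|\lesssim\varepsilon$. For $c_0$ large, it follows that $\theta\in[0.4,0.6]$ and $\rho\in[1/3,2/3]$. By Stirling's formula the density of $U$ is then at most $C\sqrt N$, so $a_++a_-\gtrsim\varepsilon$. With (14), this gives $a_-\gtrsim\varepsilon$.

*The drift.* The variable $V=H(Y,p)$ is uniform on $[0,1]$. A candidate is selected exactly when its value of $V$ is below the $N_{\rm b}$th smallest value among the other candidates. Therefore
$$\mathbb E_pw-p=\theta^{-1}\,\mathbb E\,\Phi(U),\qquad\Phi(u)=\mathbb E_p[(X-p)\mathbf 1_{\{V\le u\}}].$$
For $u\in[A_1,A_3]$,
$$\Phi(u)=\Phi(A_2)+(u-A_2)^+(m_3-p)-(A_2-u)^+(m_2-p).\tag{15}$$

Let $R=n^{-c_1}\varepsilon^{1/(n-2)}$ with $c_1\ge2$, and suppose that $|y|\le R$. The probability of even parity is $A_2=\frac12+\frac12\prod_i(-2y_i)$. Hence
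$$|A_2-\tfrac12|\le(2R)^n\le\varepsilon,\qquad|\Phi_i(A_2)|=p_i(1-p_i)|\partial_iA_2|\le(2R)^{n-1}.$$
Since $B_2,B_3\gtrsim1$, Chebyshev's inequality gives $\mathbb P(U\notin[A_1,A_3])\lesssim\varepsilon^2$. Both sides of (15) are $O^*(1)$ for all $u\in[0,1]$. Combining (13)–(15),
$$\mathbb E_pw-p=-\frac{a_-}\theta Jy+\zeta(p),\qquad|\zeta(p)|\lesssim\varepsilon R^2+(2R)^{n-1}+\varepsilon^2\lesssim\varepsilon R\big(n^{-c_1}+n^{c_1}N^{-2/5}\big).$$
The implied constants do not depend on $c_1$.

Let $\lambda\gtrsim\varepsilon$ be the least eigenvalue of $a_-J/\theta$. Fix $c_1$ large, and then take $c_0$ large. We obtain $|\zeta(p)|\le\lambda R/2$ for $|y|\le R$, and all eigenvalues of $a_-J/\theta$ are at most 1. The matrix $P=\mathrm{Id}-\alpha a_-J/\theta$ then has norm at most $1-\alpha\lambda$.

*The noise.* Let $\xi_t=w_t-\mathbb E[w_t\mid p_{t-1}]$. Changing one labelled candidate replaces at most one selected candidate. It therefore changes $\langle z,w_t\rangle$ by at most $\sqrt n|z|/N_{\rm b}$.

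By the bounded differences estimate [7], a function $\varphi$ of $N$ independent variables, each of which affects it by at most $c$, satisfies $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{Nc^2/8}$. Thus $e^{\langle z,\xi_t\rangle}$ has conditional mean at most $e^{n|z|^2/N}$, given the past. For $\Xi_t=\alpha\sum_{s=1}^tP^{t-s}\xi_s$ and real $u$, successive conditioning gives
$$\mathbb Ee^{u\Xi_{t,i}}\le\exp\Big(\frac{u^2\alpha n}{N\lambda}\Big).$$
By Chernoff's bound and a union bound over the components,
$$\mathbb P(|\Xi_t|>R/2)\le2ne^{-\Lambda/\alpha},\qquad\Lambda=\frac{R^2N\lambda}{16n^2}\gtrsim N^{1/2-1/(n-2)}.$$

*The exit time.* Let $T$ be the first time at which $y_t=p_t-\frac12\mathbf 1$ satisfies $|y_t|>R$. We have
$$y_t=\Xi_t+\alpha\sum_{s=1}^tP^{t-s}\zeta(p_{s-1}),$$
and for $t\le T$ the second term has norm at most $R/2$. Hence $\mathbb P(T\le t)\le2nte^{-\Lambda/\alpha}$.

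For $c_0$ large, $e^{\Lambda/4}\ge4n$ and $e^{\Lambda/(4\alpha)}\ge t^*$. Put $t_1=e^{\Lambda/(2\alpha)}$, so that $t_1\ge\lceil2/\alpha\rceil$. Then
$$\mathbb P(T\le2t_1)\le e^{-\Lambda/(4\alpha)}\le\min(1/2,1/t^*).$$
Since $R<0.1$, this proves the second assertion. Finally, at time $\tau+\lceil2/\alpha\rceil$ every parameter is within $e^{-2}$ of 0 or 1. So $\tau\le t_1$ implies $T\le2t_1$, and $\mathbb E\tau\ge t_1/2\ge t^*$. □

**Remark 2.** Since $n$ can be arbitrarily large, the exponent $1/2$ in Theorem 1(a) cannot be replaced by a smaller one valid for all $n$. The bounds also match when $n$ grows with $N$. Let $n$ be as in (12), $n^{c_0}\le N\le2^n$ and $\alpha\le N^{-3}$. Then Theorems 1(b) and 2 give
$$\tfrac14n^{-c_0}\sqrt N\le\sup\,\alpha\log\mathbb E\tau\le Cn^7\sqrt N,$$
where the supremum is over four-valued objectives, initial vectors and $\rho\in[1/3,2/3]$.

The two theorems let us compare two ways of making the algorithm reliable.

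**Corollary 1** (*Cost of reliability*). *(i) Fix $S$, $p_0$, $\rho$ and $\alpha$, and let $x^*$ be optimal. For small $\delta>0$, take $N=\lceil n\alpha\log(1/\delta)/f(x^*;p_0)\rceil$. Then Algorithm 1 generates an optimal solution with probability at least $1-\delta$, and $N\,\mathbb E\tau=(1/\delta)^{o(1)}$ as $\delta\to0$.*

*(ii) Fix $S$, $p_0$, $N$ and $\rho$ as in Theorem 2. There is $c=c(n,N)>0$ such that every $\alpha$ which yields an optimal solution with probability at least $1-\delta$ has $\mathbb E\tau\ge(1/\delta)^c$.*

**Proof.** Part (i) follows from (1) and Theorem 1(a). For (ii), Lemma 1(i) shows that with probability at least $e^{-nN/\alpha}$ every candidate is the zero vector, which is not optimal. Hence $1/\alpha\ge\log(1/\delta)/(nN)$, and Theorem 2 applies. □

## 4. Discussion and conclusion

Under random tie-breaking, Theorem 1 strengthens the almost sure convergence in [3] to a bound on the expected time that holds for every objective function. Theorem 2 shows that the factor $1/\alpha$ and the power $1/2$ of $N$ in this bound cannot be improved in general.

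The guarantee (1) and the elementary bound $e^{3nN/\alpha}$ both depend on $N$ and $\alpha$ only through $N/\alpha$, so they do not distinguish between the two parameters. Corollary 1 does. If the algorithm is run until it converges, reaching failure probability $\delta$ by decreasing $\alpha$ can cost a power of $1/\delta$ function evaluations. Reaching it by increasing $N$ always costs less than every such power as $\delta\to0$. This is a worst-case answer to one form of the parameter question raised in [3].

Several points remain open. We have not estimated $C_n$, so Theorem 1(a) improves on (6) only when $N$ is large in terms of $n$ and $\rho$. Theorem 1(b) does so once $N$ exceeds a polynomial in $n$, $L$ and $1/\rho$, but it requires $\alpha\le N^{-3}$. We do not know whether that restriction can be removed. The example in Theorem 2 has ties, and its elite fraction is tuned to $N$. It would be interesting to know whether equally slow convergence can occur, as $N\to\infty$, for a fixed $\rho$ or for an injective objective.
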